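# An Elementary Proof of the Ratio Limit Theorems for Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the ratio limit theorems of Giné, Koltchinskii and Wellner for the standardized empirical process. No concentration inequality is assumed: one short induction yields both tails of Talagrand's inequality, with Bousquet's constants. The original statements omit a condition on the stratification that their proofs use. We supply it, and show by an example that the statements are false without it.

*Key words and phrases:* standardized empirical process, ratio limit theorems, Talagrand's inequality.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $P$, let $P_n$ be the empirical measure of the first $n$, and let $\mathcal F$ be a class of measurable functions with values in $[0,1]$. Attach to each $f\in\mathcal F$ a number $\sigma_P(f)\ge \sqrt{\operatorname{Var}_P f}$. The main result of Giné, Koltchinskii and Wellner [5, Theorem 1] says that

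$$\sup_{f\in\mathcal F,\ r_n<\sigma_P(f)\le s_n}\frac{|P_nf-Pf|}{\sigma_P(f)}$$

is equivalent in probability to a deterministic sequence, computed from expected suprema over strata on which $\sigma_P$ is nearly constant. Their Theorems 2 and 3 are almost sure versions.

The proof in [5] is a union bound over the strata, as is its streamlined form in [4]. The difficulty lies in the results it quotes: Talagrand's inequality [17], in the forms given by Bousquet [3] for the upper tail and Klein [6] for the lower tail, and a blocking lemma of Alexander [1]. The two tail bounds come from Ledoux's entropy method [8] (see [2], [9]), which involves tensorizing entropy and then deriving and integrating a differential inequality. The lower tail needs a separate argument; see also [7]. Other approaches use symmetrization and concentration on the cube [14], infimum convolution [12], [16], or martingale comparison inequalities [11].

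Here both tails come from one induction on the sample size, which uses only Jensen's inequality and the power series of the exponential. We allow an arbitrary additive constant for each function inside the supremum. The error caused by one observation can then be absorbed by rescaling that observation's contribution. I have not found this rescaling argument in the literature.

The other ingredients are known. The second moment estimate (2.4) is the one behind the variance factor of Rio [15] and Bousquet [3]; see [2, Chapters 11–12]. Additive constants are carried through an induction in proofs of the Rademacher contraction principle [10], [13]. Tensorizing an exponential inequality by induction is the method of [12], [16], [17]. The stratification and its weights are taken from [5]. Doob's inequality takes the place of Alexander's lemma.

One correction is unavoidable: **as printed, Theorems 1–3 of [5] are false**, because they allow the strata to be too thin. Their proofs tacitly use condition (C) below. In Section 2 we prove the underlying inequality of [5] with no added condition and with better constants, and deduce the three theorems under (C). Section 3, which is not needed for these proofs, gives the counterexample. It also shows that Theorems 1 and 3 hold under the printed hypotheses alone once the strata are suitably widened.

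Following [5], we assume that all suprema reduce to countable ones. A supremum over an empty class is $0$. Logarithms have their ordinary meaning.

## 2. Ratio limit theorems: statements and proofs

For $0<r<s$, write $\mathcal F(r,s]=\{f\in\mathcal F:r<\sigma_P(f)\le s\}$ and

$$\xi_n(r,s]=\sup_{f\in\mathcal F(r,s]}\frac{|P_nf-Pf|}{\sigma_P(f)}.$$

If $s=rq^l$ with $q>1$ and $l\in\mathbb N$, put $\rho_j=rq^j$ and call the classes $\mathcal F_j=\mathcal F(\rho_{j-1},\rho_j]$ the strata. Define

$$\beta_{n,q}(r,s]=\max_{1\le j\le l}\frac{\mathbb E\|P_n-P\|_{\mathcal F_j}}{\rho_{j-1}},\qquad c(q,l)=2\max_{1\le j\le l}q^{1-j}\log j .$$

The first quantity equals the normalizing constant of [5]. The second is denoted there by $c_q$.

Now take sequences with $s_n=r_nq_n^{l_n}$, $q_n>1$ and $q_n\to1$. Abbreviate

$$\xi_n=\xi_n(r_n,s_n],\qquad \beta_n=\beta_{n,q_n}(r_n,s_n],\qquad c_n=c(q_n,l_n).$$

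The growth hypotheses of [5] have the common form

$$\sqrt{\frac{\log l_n+\tau_n}{n}}\ \vee\ \frac{\tau_n}{nr_n}=o(\beta_n),\tag{H}$$

and the condition missing there is

$$\frac{c_n}{nr_n}=o(\beta_n).\tag{C}$$

**Theorem 1.** *Assume (C), and (H) with $\tau_n=1$. Then $\xi_n/\beta_n\to1$ in probability.*

**Theorem 2.** *Assume (C), and (H) with $\tau_n=\log\log n$. Let $s_n\equiv1$, and let $r_n$ and $\beta_n/\sqrt n$ be nonincreasing. Then $\limsup_n\xi_n/\beta_n=1$ almost surely.*

**Theorem 3.** *Assume (C), and (H) with $\tau_n=\log n$. Then $\xi_n/\beta_n\to1$ almost surely.*

**Remarks.** 1. The proofs in [5] assert that an error term containing the summand $c_n/(3nr_n)$ is $o(\beta_n)$. Given (H), that assertion is equivalent to (C). So the theorems above cover every case in which those proofs are valid.

2. For $q\le2$,

$$c(q,l)\le 2\log l\ \wedge\ \Big(2+2\log\frac1{q-1}\Big).\tag{2.1}$$

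The second bound follows from $\log j\le\log\frac1{q-1}+(j-1)(q-1)$ and $(j-1)(q-1)\le q^{j-1}$. Hence (H) already implies (C) if $\beta_n=O(r_n)$, or if $\log\frac1{q_n-1}=o(nr_n\beta_n)$. In Theorem 3, for instance, it is enough that $q_n-1\ge n^{-A}$ for some $A$.

All three theorems come from the next two lemmas. Put $\phi(x)=e^x-1-x$ and $S_ng=\sum_{i=1}^ng(X_i)$.

**Lemma 1.** *Let $\sigma>0$, and let $\mathcal G$ be a countable class of measurable functions with $|g|\le1$, $Pg=0$ and $Pg^2\le\sigma^2$. Put $Z_n=\sup_{g\in\mathcal G}|S_ng|$ and $v=n\sigma^2+2\mathbb EZ_n$. Then, for every real $\lambda$,*

$$\log\mathbb Ee^{\lambda Z_n}\le\lambda\,\mathbb EZ_n+v\,\phi(|\lambda|).\tag{2.2}$$

*Consequently, for $t>0$ and $x=\sqrt{2vt}+t/3$,*

$$\mathbb P\Big\{\max_{m\le n}Z_m\ge\mathbb EZ_n+x\Big\}\le e^{-t},\qquad \mathbb P\{Z_n\le\mathbb EZ_n-x\}\le e^{-t}.$$

*Proof.* By bounded convergence we may take $\mathcal G$ finite and nonempty. After adjoining $-\mathcal G$ we have $Z_n=\max_gS_ng$. Fix $\lambda\ne0$ and put

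$$b=\phi(|\lambda|),\qquad \theta=1+2b/\lambda .$$

The right side of (2.2) equals $nb\sigma^2+\lambda\theta\,\mathbb EZ_n$. If $\theta<0$, then $\lambda<0$, and (2.2) holds because its left side is nonpositive and its right side is nonnegative. So let $\theta\ge0$. We show by induction on $n$ that, for all real numbers $(a_g)_{g\in\mathcal G}$,

$$\log\mathbb E\exp\Big\{\lambda\max_g(a_g+S_ng)\Big\}\le nb\sigma^2+\lambda\,\mathbb E\max_g(a_g+\theta S_ng).\tag{2.3}$$

The choice $a_g\equiv0$ gives (2.2).

*One observation.* Adding a constant to all the $a_g$ changes both sides equally, so assume $\max_ga_g=a_{g_0}=0$. The function $w=\max_g(a_g+g)$ satisfies $-1\le g_0\le w\le1$. Therefore $w^2-g_0^2\le2(w-g_0)$, and

$$Pw^2\le\sigma^2+2Pw.\tag{2.4}$$

Since $|w|\le 1$, the power series gives $e^{\lambda w}\le1+\lambda w+bw^2$. Hence

$$\log Pe^{\lambda w}\le\lambda Pw+bPw^2\le b\sigma^2+\lambda\theta\,Pw.$$

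Recall that $a_g\le0$. If $\lambda>0$, then $\theta\ge1$ and $\theta a_g\le a_g$. If $\lambda<0$, then $\theta\le1$ and $\theta a_g\ge a_g$. In both cases

$$\lambda\theta w=\lambda\max_g(\theta a_g+\theta g)\le\lambda\max_g(a_g+\theta g),$$

which proves (2.3) for $n=1$.

*The induction step.* Let $\mathbb E'$ integrate over $X_1,\dots,X_{n-1}$ and $\mathbb E''$ over $X_n$. Put

$$W=\lambda\max_g\big(a_g+\theta S_{n-1}g+g(X_n)\big),\qquad L=\log\mathbb E''e^{W}.$$

For fixed $X_n$, apply the induction hypothesis with the constants $a_g+g(X_n)$. This bounds the left side of (2.3) by

$$(n-1)b\sigma^2+\log\mathbb E''e^{\mathbb E'W}.$$

By Jensen's inequality, $\mathbb E''e^{\mathbb E'(W-L)}\le\mathbb E'\mathbb E''e^{W-L}=1$, so the last logarithm is at most $\mathbb E'L$. The case of one observation, with the constants $a_g+\theta S_{n-1}g$, gives

$$L\le b\sigma^2+\lambda\,\mathbb E''\max_g(a_g+\theta S_ng).$$

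Applying $\mathbb E'$ completes the induction.

*The tails.* For $\lambda>0$ the sequence $e^{\lambda Z_m}$ is a submartingale. By (2.2) with Doob's and Markov's inequalities, both probabilities are at most $e^{v\phi(\lambda)-\lambda x}$. For $0<\lambda<3$ we have $\phi(\lambda)\le\lambda^2/(2-2\lambda/3)$. The choice $1/\lambda=1/3+\sqrt{v/(2t)}$ then gives $v\phi(\lambda)-\lambda x\le-t$. $\square$

For $\lambda>0$, (2.2) is Bousquet's inequality. For $\lambda<0$ it has $\phi(|\lambda|)$ where [6] has $\phi(4|\lambda|)/16$ and where [7], which allows different laws for the $X_i$, has $\phi(3|\lambda|)/9$.

The next lemma contains [5, Lemma 1]. Its first bound has gained a maximum over $m$, and in its second bound the constant $8/3$ has become $1/3$.

**Lemma 2.** *Let $s=rq^l$, $\beta=\beta_{n,q}(r,s]$ and $c=c(q,l)$. For $t>0$ put*

$$\Delta(t)=\sqrt{2q^2\,\frac{t+2\log l}{n}+4\beta\,\frac{t+c}{nr}}+\frac{t+c}{3nr}.$$

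*Then*

$$\mathbb P\Big\{\max_{m\le n}\frac mn\,\xi_m(r,s]\ge\beta+\Delta(t)\Big\}\le2e^{-t},\qquad \mathbb P\big\{q\,\xi_n(r,s]\le\beta-\Delta(t)\big\}\le e^{-t}.$$

*Proof.* Put $Y_{m,j}=m\|P_m-P\|_{\mathcal F_j}/(n\rho_{j-1})$. Then

$$\frac mn\,\xi_m(r,s]\le\max_jY_{m,j}\le q\,\frac mn\,\xi_m(r,s],\qquad \max_j\mathbb EY_{n,j}=\beta.$$

Apply Lemma 1 to $\{f-Pf:f\in\mathcal F_j\}$, with $\sigma=\rho_j$ and with $t_j=t+2\log j$ in place of $t$. Here

$$v\le nq^2\rho_{j-1}^2+2n\beta\rho_{j-1},\qquad t_j\le t+2\log l,\qquad \frac{t_j}{\rho_{j-1}}\le\frac{t+c}{r},$$

so $\sqrt{2vt_j}+t_j/3\le n\rho_{j-1}\Delta(t)$. Thus each of the events

$$\Big\{\max_{m\le n}Y_{m,j}\ge\mathbb EY_{n,j}+\Delta(t)\Big\},\qquad \big\{Y_{n,j}\le\mathbb EY_{n,j}-\Delta(t)\big\}$$

has probability at most $j^{-2}e^{-t}$. For the first assertion, sum over $j$. For the second, use one $j$ with $\mathbb EY_{n,j}=\beta$. $\square$

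Let $\Delta_n$ denote $\Delta$ for the parameters $r_n,q_n,l_n$. Conditions (H) and (C) give

$$\Delta_n(K\tau_n)=o(\beta_n)\quad\text{for every fixed }K>0.\tag{2.5}$$

*Proof of Theorem 1.* By Lemma 2, with probability at least $1-3e^{-t}$,

$$\frac1{q_n}\Big(1-\frac{\Delta_n(t)}{\beta_n}\Big)\le\frac{\xi_n}{\beta_n}\le1+\frac{\Delta_n(t)}{\beta_n}.\tag{2.6}$$

For fixed $t$, both bounds tend to $1$ by (2.5). Since $t$ is arbitrary, the theorem follows. $\square$

*Proof of Theorem 2.* By Theorem 1, a subsequence of $\xi_n/\beta_n$ tends to $1$ almost surely, so the upper limit is at least $1$.

Fix $\gamma>1$ and let $N_k=\lceil\gamma^k\rceil$. Use the first bound of Lemma 2 at sample size $N=N_k$, with $t=2\log\log N$. The exceptional probabilities are $O(k^{-2})$. By (2.5) and the Borel–Cantelli lemma, almost surely,

$$\max_{m\le N}m\,\xi_m(r_N,1]\le(1+o(1))N\beta_N\qquad(k\to\infty).$$

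For $N_{k-1}<n\le N$, the monotonicity assumptions give $\xi_n\le\xi_n(r_N,1]$ and $\beta_N\le\beta_n\sqrt{N/n}$. Hence $\xi_n/\beta_n\le(1+o(1))(N/n)^{3/2}$, and the upper limit is at most $\gamma^{3/2}$. Let $\gamma\downarrow1$ along a sequence. $\square$

*Proof of Theorem 3.* With $t=2\log n$, (2.6) fails with probability at most $3n^{-2}$. Almost surely it holds for all large $n$, and both bounds tend to $1$ by (2.5). $\square$

## 3. Condition (C): the choice of the strata

Condition (C) can fail under (H) only if $\beta_n/r_n$ is unbounded. The later inequalities of Giné and Koltchinskii reflect this: for $\beta_n>r$, their bound [4, Proposition 2.9(b)] acquires a term with the factor $1/(q-1)$.

We first show that in Theorems 1 and 3, (C) restricts only the choice of $q_n$. It places no restriction on the class or the cutoffs.

**Proposition 1.** *Assume only (H), with $\tau_n=1$ or $\tau_n=\log n$. Then there are integers $1\le l_n'\le l_n$ such that $q_n'=(s_n/r_n)^{1/l_n'}\to1$ and*

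$$\xi_n/\beta_{n,q_n'}(r_n,s_n]\to1,$$

*in probability in the first case and almost surely in the second.*

*Proof.* Put $K_n=nr_n\beta_n$, which tends to infinity, and $l_n'=l_n\wedge\lceil K_n\log(s_n/r_n)\rceil$. Primes will mark quantities defined from the new strata. We have $q_n\le q_n'\le q_n\vee e^{1/K_n}$, so $q_n'\to1$.

Each old stratum is covered by at most two consecutive new ones, so $\beta_n\le(1+q_n')\beta_n'$. Thus (H) holds for the new strata.

If $l_n'=1$, then $c_n'=0$. Otherwise $l_n'\le2K_n\log(s_n/r_n)$, so $q_n'-1\ge1/(2K_n)$. By (2.1), $c_n'=O(\log K_n)=o(nr_n\beta_n')$. Hence (C) holds as well, and Theorem 1 or 3 applies. $\square$

For prescribed $q_n$, condition (C) cannot be dropped, and its $o$ cannot be weakened to $O$.

**Proposition 2.** *There are a countable class $\mathcal F$, with $\sigma_P$ the standard deviation, and sequences $r_n\downarrow0$, $s_n\equiv1$, $q_n\downarrow1$, which satisfy $c_n=O(nr_n\beta_n)$ and every hypothesis of Theorems 1–3 other than (C), but for which*

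$$\liminf_n\xi_n/\beta_n\ge2\quad\text{almost surely}.$$

*Proof.* Let the sample space carry a uniform variable $U$ on $[0,1]$ and events $A_k$, $k\ge3$, all independent, with $P(A_k)=p_k=1/\log k$. Let $\mathcal C_k$ consist of the functions

$$f=\tfrac12+\tfrac12\,1_{A_k}\big(1_B(U)-1_{B'}(U)\big).$$

Here $B,B'\subset[0,1]$ are disjoint, each has length $p_k/2$, and each is a finite union of intervals with endpoints in $\mathbb Q+p_k\mathbb Q$. Put $\mathcal F=\bigcup_k\mathcal C_k$.

Every $f\in\mathcal C_k$ has mean $1/2$ and standard deviation $p_k/2$. Since $B$ can be chosen to contain any given finite set,

$$\|P_n-P\|_{\mathcal C_k}=\tfrac12P_n(A_k),\qquad \mathbb E\|P_n-P\|_{\mathcal C_k}=\tfrac12p_k.\tag{3.1}$$

For $n\ge n_0$, with $n_0$ large, take

$$r_n=\frac1{2\sqrt n},\qquad l_n=\lceil e^{2\sqrt n}\rceil,\qquad q_n=(2\sqrt n)^{1/l_n}.$$

For $n<n_0$ use the values at $n_0$; by (3.1), $\beta_n$ is then constant for $n\le n_0$. We have $q_n\downarrow1$, $q_n-1=o(1/n)$ and, for $n\ge n_0$,

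$$\xi_n=\max_{3\le k<e^{\sqrt n}}\frac{P_n(A_k)}{p_k}.$$

*The hypotheses.* If $n\ge n_0$ and $k+1<e^{\sqrt n}$, then

$$\log\frac{p_k}{p_{k+1}}=\int_k^{k+1}\frac{dx}{x\log x}\ge\frac{e^{-\sqrt n}}{\sqrt n}>\log q_n.$$

So each nonempty stratum is a single $\mathcal C_k$, and (3.1) gives $1\le\beta_n\le q_n$. In particular $\beta_{n+1}/\beta_n\le q_{n+1}\le\sqrt{1+1/n}$, so $\beta_n/\sqrt n$ is nonincreasing. Moreover,

$$\log l_n\sim2\sqrt n,\qquad n\beta_n^2\sim n,\qquad nr_n\beta_n\sim\sqrt n/2.$$

Hence (H) holds for all three choices of $\tau_n$, and $c_n\le2\log l_n=O(nr_n\beta_n)$.

*The lower bound.* For large $n$ there are at least $e^{\sqrt n}/2$ integers $k$ in $[e^{\sqrt n-1},e^{\sqrt n})$. Uniformly over these, $u=np_k=\sqrt n+O(1)$. Put $m=\lceil2u\rceil$. Since $m^2/n$ and $np_k^2$ are bounded, Stirling's formula gives

$$\mathbb P\{nP_n(A_k)=m\}=e^{O(1)}\frac{u^me^{-u}}{m!}=\exp\big\{-(2\log2-1)\sqrt n+O(\log n)\big\}.$$

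As $2\log2-1<1/2$, this is at least $e^{-\sqrt n/2}$ for large $n$. The variables $P_n(A_k)$ are independent for different $k$, so

$$\mathbb P\{\xi_n<2\}\le\exp\big\{-\tfrac12e^{\sqrt n/2}\big\}.$$

These probabilities are summable and $\beta_n\to1$, so the Borel–Cantelli lemma finishes the proof. $\square$
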